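\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\AMISE}{\mathrm{AMISE}}

\begin{document}

\title{A short proof of the asymptotic error formula for circular kernel estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Ameijeiras-Alonso (arXiv:2211.10212)
on the asymptotic mean integrated squared error of kernel estimators of a
circular density and its derivatives. The exact error is subtracted from the
asymptotic formula, frequency by frequency, and the difference is controlled by
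an elementary inequality for the cosine. The density is never Taylor-expanded.
One of the two extra kernel conditions in the original theorem turns out to be
superfluous, and the other is shown to be necessary when the variance does not
dominate the squared bias. The formula is also an upper bound for the exact
error at every sample size. The companion theorem on density functionals is
obtained from the same inequality.
\end{abstract}

\noindent\emph{Keywords:} Circular data; Density derivatives; Kernel density
estimation; Mean integrated squared error; Trigonometric moments.

\section{Introduction}

Directions in the plane and times of the day are examples of circular data,
whose distributions are described by periodic densities \citep{Mardia2000}.
Such a density, or one of its derivatives, can be estimated without a
parametric model by kernel smoothing \citep{Hall1987,DiMarzio2011}. The amount
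of smoothing is often selected by minimizing an asymptotic version (AMISE) of
the mean integrated squared error (MISE).

Formulas for the circular AMISE were given by \cite{DiMarzio2009,DiMarzio2011}
and, for the density itself, by \cite{Tenreiro2022}. Theorem~1 of
\cite{Ameijeiras2024} covers general kernels and derivatives of every order,
and it is the basis of that author's circular version of the
\cite{Sheather1991} selector. Its proof is pointwise. The derivatives are moved
from the kernel to the density, one Taylor expansion is made for the bias and
another for the variance, each remainder is controlled by its own kernel
condition, and the result is integrated over the circle.

The goal of this paper is to replace that argument with a single comparison of
two series. Both the MISE and the AMISE are sums over frequencies, and their
terms can be compared directly through the inequality
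\begin{equation}\label{cosine}
\max\left\{0,\ \frac{x^2}{2}-\frac{x^4}{24}\right\}\le 1-\cos x\le\frac{x^2}{2},
\qquad x\in\mathbb{R}.
\end{equation}
Apart from~\eqref{cosine}, only Parseval's identity and the elementary
convergence theorems for series are needed. The order of the derivative enters
merely as a weight, and the variance requires no expansion at all.

Regarding the tools, none of them is new. The exact Fourier expression of the
MISE goes back to \cite{Watson1963} on the real line; a circular statement, for
the density, is Theorem~1 of \cite{Tsuruta2026}. The closest work on the circle
is that of \cite{Tenreiro2022} and \cite{Klar2024}, who use the series for the
integrated squared bias to treat the wrapped Cauchy and Fej\'er kernels, two
cases where the usual AMISE formula is not available. On the line,
\cite{Hjort1999} combine the exact expression with the upper bound
in~\eqref{cosine} to get finite-sample bounds, and the usual AMISE appears as an
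upper bound for the MISE in \citet[Theorem~3.6]{Kabgani2026}. Taking limits
coefficient by coefficient is a standard device in the approximation theory of
convolutions \citep{Butzer1971}. What is added here is the two-sided comparison
for a general circular kernel and any derivative, which yields the whole theorem
in a few lines and under fewer assumptions.

Section~\ref{estimator} fixes the notation, and Section~\ref{asymptotic} states
the main result. Density functionals are considered in
Section~\ref{functionals}. In Section~\ref{kernels}, the remaining condition is
checked for the usual kernels, and Section~\ref{concluding} closes with some
comments. Appendices~\ref{appA} and~\ref{appB} contain the proofs. Results of
\cite{Ameijeiras2024} are quoted with the numbering of the arXiv version, and
none of them is used in the arguments.

\section{Circular kernel estimation of density derivatives}\label{estimator}

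All functions on the circle are taken to be $2\pi$-periodic. Integrals are over
$[-\pi,\pi)$, the $L^2$ norm is denoted by $\|\cdot\|$, and sums in $j$ run over
$\mathbb{Z}$, with $0^0=1$. Derivatives are understood on the circle: for
$k\ge1$, saying that $g^{(k)}$ is square-integrable includes that $g^{(k-1)}$
is periodic and absolutely continuous. This convention is implicit in the
integrations by parts of \cite{Ameijeiras2024}. Parseval's identity then reads
\begin{equation}\label{parseval}
\|g^{(k)}\|^2=\frac1{2\pi}\sum_j j^{2k}
\left|\int g(\theta)e^{-ij\theta}\,d\theta\right|^2,\qquad k\ge0.
\end{equation}

Let $\Theta_1,\ldots,\Theta_n$ be independent angles with density $f$, and let
$K_\nu$ be a circular density, symmetric about zero, with a non-random smoothing
parameter $\nu=\nu_n$. For an integer $r\ge0$, the estimator of $f^{(r)}$ and its
error are
\begin{equation*}
\hat f_\nu^{(r)}(\theta)=\frac1n\sum_{k=1}^nK_\nu^{(r)}(\theta-\Theta_k),
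\qquad
\MISE=\E\,\big\|\hat f_\nu^{(r)}-f^{(r)}\big\|^2 .
\end{equation*}
The trigonometric moments of the density and of the kernel will be written as
\begin{equation*}
\varphi_j=\int f(\theta)e^{-ij\theta}\,d\theta,\qquad
\alpha_j=\int K_\nu(\theta)e^{-ij\theta}\,d\theta
=\int K_\nu(\theta)\cos(j\theta)\,d\theta\in[-1,1].
\end{equation*}
Three further quantities are attached to the kernel,
\begin{equation*}
h=\int\theta^2K_\nu(\theta)\,d\theta>0,\qquad
m=\int\theta^4K_\nu(\theta)\,d\theta,\qquad
R=\|K_\nu^{(r)}\|^2=\frac1{2\pi}\sum_jj^{2r}\alpha_j^2 .
\end{equation*}
Like $\alpha_j$, they depend on $n$ through $\nu_n$. Integrating the Fourier
series of $\theta^2$ against $K_\nu$ gives
$h=\pi^2/3+4\sum_{j\ge1}(-1)^j\alpha_j/j^2$. Thus, $h$ and $R$ are the
quantities $h_K(\nu)$ and $R_{K;r,2}(\nu)$ of \cite{Ameijeiras2024}.

\section{Asymptotic results}\label{asymptotic}

The density $f$ and the order $r$ are fixed, and limits are taken as
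$n\to\infty$. The basic assumptions are the following ones.
\begin{enumerate}
\item[(A1)] The derivative $f^{(r+2)}$ is square-integrable.
\item[(A2)] The kernel $K_\nu$ is a circular density, symmetric about zero, and
$K_\nu^{(r)}$ is square-integrable.
\item[(A3)] $h\to0$, $R\to\infty$, and $R/n\to0$.
\end{enumerate}
The original theorem also involves two extra conditions.
\begin{enumerate}
\item[(E1)] $m=o(h)$.
\item[(E2)] $\int\theta^2\big(K_\nu^{(r)}(\theta)\big)^2\,d\theta=o(R)$.
\end{enumerate}
Throughout, AMISE stands for the explicit expression
\begin{equation}\label{amise}
\AMISE=\frac{h^2}{4}\,\|f^{(r+2)}\|^2+\frac Rn .
\end{equation}

\begin{theorem}\label{main}
Under Assumptions (A1) and (A2), $\MISE\le\AMISE$ for every $n$. In particular,
\begin{equation}\label{order}
\MISE=O(h^2)+O(R/n).
\end{equation}
If Assumption (A3) and Condition (E1) hold as well, then
\begin{equation}\label{expansion}
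\MISE=\frac{h^2}{4}\,\|f^{(r+2)}\|^2+\frac Rn+o(h^2)+o(R/n).
\end{equation}
\end{theorem}

Equations~\eqref{order} and~\eqref{expansion} are the two assertions of
Theorem~1 of \cite{Ameijeiras2024}, with the remainders made explicit. The proof
is in Appendix~\ref{appA}.

\begin{remark}
The original statement further assumes (E2), that $f^{(r+2)}$ is continuous, and
that the kernel is bounded and unimodal, with $\alpha_j\ge0$. None of this is
needed. In addition, the original proof takes the remainder of the pointwise
bias to be $O(m)$. Taylor's theorem gives this when $f^{(r+4)}$ is bounded, so a
further argument is required with only $r+2$ derivatives. That step has no
counterpart here.
\end{remark}

Suppose that $f$ is not uniform and that $R=Qh^{-(2r+1)/2}$ for a constant $Q$.
Differentiating~\eqref{amise} gives the optimal value of
\citet[Corollary~1]{Ameijeiras2024},
\begin{equation*}
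h=\left(\frac{(2r+1)\,Q}{n\,\|f^{(r+2)}\|^2}\right)^{2/(2r+5)},
\end{equation*}
at which $R/n$ and $h^2$ have the same order. The proof of Theorem~\ref{main}
also shows that, in this regime, Condition (E1) cannot be weakened.

\begin{corollary}\label{necessity}
Assume (A1)--(A3), that $f$ is not uniform, and that $R/n=O(h^2)$. Then
$\MISE/\AMISE\to1$ if and only if Condition (E1) holds.
\end{corollary}

\section{Estimation of density functionals}\label{functionals}

Plug-in rules need an estimate of $\|f^{(r+2)}\|^2=(-1)^r\psi_{2r+4}$, where
$\psi_s=\int f^{(s)}f$. For an even integer $s\ge0$ and a pilot kernel $L_\rho$,
with $\rho=\rho_n$, consider the circular form of the estimator of
\cite{Jones1991},
\begin{equation*}
\hat\psi_s=\frac1{n^2}\sum_{k=1}^n\sum_{l=1}^nL_\rho^{(s)}(\Theta_k-\Theta_l).
\end{equation*}
In this section and in Appendix~\ref{appB}, the symbols $\alpha_j$, $h$, $m$ and
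$R$, as well as the assumptions above, refer to $L_\rho$ and to $r=s$. The
diagonal terms involve $R_1=L_\rho^{(s)}(0)$, which \cite{Ameijeiras2024} writes
as a Fourier series and denotes by $R_{L;s,1}(\rho)$. We impose the following
assumption on it.
\begin{enumerate}
\item[(A4)] $|R_1|\to\infty$ and $R_1/n\to0$.
\end{enumerate}

\begin{theorem}\label{functional}
Under Assumptions (A1)--(A4) and Conditions (E1) and (E2),
\begin{align}
\E\hat\psi_s-\psi_s&=\frac{R_1}{n}+\frac h2\,\psi_{s+2}+o(|R_1|/n)+o(h),
\label{psibias}\\
\Var\hat\psi_s&=\frac{2\psi_0R}{n^2}
+\frac4n\left(\int\big(f^{(s)}\big)^2f-\psi_s^2\right)+o(R/n^2)+o(1/n).
\label{psivar}
\end{align}
\end{theorem}

The square of the leading part of~\eqref{psibias}, plus the leading part
of~\eqref{psivar}, is the asymptotic mean squared error in Theorem~2 of
\cite{Ameijeiras2024}. The two expansions are stated separately because the
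leading terms of the bias may cancel. Condition (E2) is used only for the first
term of~\eqref{psivar}; see Appendix~\ref{appB}.

\section{The kernel choice}\label{kernels}

Condition (E1) can be read off from two trigonometric moments. Indeed,
\begin{equation*}
4(1-\alpha_1)-(1-\alpha_2)=2\int(1-\cos\theta)^2K_\nu(\theta)\,d\theta,
\end{equation*}
and $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ on $[-\pi,\pi]$. Dividing by
$1-\alpha_1=\int(1-\cos\theta)K_\nu(\theta)\,d\theta$, we obtain
\begin{equation*}
\frac{16}{\pi^4}\,\frac mh\le4-\frac{1-\alpha_2}{1-\alpha_1}
\le\frac{\pi^2}{4}\,\frac mh .
\end{equation*}
Hence, (E1) is equivalent to $(1-\alpha_2)/(1-\alpha_1)\to4$, a classical
condition on positive trigonometric kernels \citep{Korovkin1960}. Note also that
$h\to0$ forces $\alpha_1\to1$.

For the wrapped normal kernel, $\alpha_j=\nu^{j^2}$ and the ratio is
$1+\nu+\nu^2+\nu^3\to4$. For the von Mises kernel with concentration
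$\kappa\to\infty$, the standard relations $1-\alpha_2=2\alpha_1/\kappa$ and
$1-\alpha_1\sim1/(2\kappa)$ \citep{Mardia2000} give the same limit. A kernel
supported on $[-\lambda,\lambda]$, with $\lambda\to0$, satisfies (E1) because
$m\le\lambda^2h$.

For the wrapped Cauchy kernel, $\alpha_j=\nu^{|j|}$ and the ratio is
$1+\nu\le2$. In the setting of Corollary~\ref{necessity}, the
expansion~\eqref{expansion} is therefore false for this kernel, whatever the
value of $r$. For $r=0$, the correct expansion was found by \cite{Tenreiro2022}.

\section{Concluding remarks}\label{concluding}

The AMISE formula is what results from two replacements in the exact Fourier
expression of the MISE: $1-\alpha_j$ is replaced by $j^2h/2$, and
$1-|\varphi_j|^2$ by $1$. Both increase the error. The first is asymptotically
harmless under (E1), and the second changes the MISE by only $O(1/n)$. The
argument concerns the integrated error, and nothing is claimed about the error
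at a fixed angle. There, the variance depends on where
$(K_\nu^{(r)})^2$ is concentrated, which is the information supplied by (E2).

\appendix

\section{Proofs for the kernel derivative estimator}\label{appA}

\begin{proof}[Proof of Theorem~\ref{main}]
The $j$-th trigonometric moment of $\hat f_\nu$ is $\alpha_j\hat\varphi_j$,
where $\hat\varphi_j=n^{-1}\sum_ke^{-ij\Theta_k}$ has mean $\varphi_j$ and
variance $(1-|\varphi_j|^2)/n$. Apply~\eqref{parseval} to $\hat f_\nu-f$ and
take expectations of the non-negative terms, to get
\begin{equation*}
\MISE=\frac1{2\pi}\sum_jj^{2r}
\left\{(1-\alpha_j)^2|\varphi_j|^2+\frac{\alpha_j^2\,(1-|\varphi_j|^2)}{n}\right\}.
\end{equation*}
By~\eqref{parseval} again,
$\AMISE=(2\pi)^{-1}\sum_jj^{2r}\{h^2j^4|\varphi_j|^2/4+\alpha_j^2/n\}$, which is
finite. Subtracting,
\begin{equation}\label{difference}
\AMISE-\MISE=\frac{h^2}{2\pi}\sum_jj^{2r}|\varphi_j|^2
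\left\{\frac{j^4}{4}-\Big(\frac{1-\alpha_j}{h}\Big)^2\right\}
+\frac1{2\pi n}\sum_jj^{2r}|\varphi_j|^2\alpha_j^2 .
\end{equation}
Now put $x=j\theta$ in~\eqref{cosine}, integrate against $K_\nu$, and divide
by $h$:
\begin{equation}\label{sandwich}
\max\left\{0,\ \frac{j^2}{2}-\frac{j^4}{24}\,\frac mh\right\}
\le\frac{1-\alpha_j}{h}\le\frac{j^2}{2}.
\end{equation}
The braces in~\eqref{difference} thus lie in $[0,j^4/4]$. This proves
$\MISE\le\AMISE$, and so~\eqref{order}.

Under (E1), the bounds~\eqref{sandwich} show that the braces tend to zero for
each $j$. Since $\sum_jj^{2r+4}|\varphi_j|^2<\infty$ by (A1), dominated
convergence makes the first term of~\eqref{difference} $o(h^2)$. The second term
is at most $\|f^{(r)}\|^2/n$, which is $o(R/n)$ by (A3). This
proves~\eqref{expansion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{necessity}]
As $f$ is not uniform, $\|f^{(r+2)}\|>0$, so the AMISE is of exact order $h^2$.
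Sufficiency then follows from~\eqref{expansion}. Conversely, suppose that
$\MISE/\AMISE\to1$, and fix $j\ne0$ with $\varphi_j\ne0$. The left-hand side
of~\eqref{difference} is $o(h^2)$ and all the terms on the right are
non-negative, so $(1-\alpha_j)/h\to j^2/2$. The function
$(x^2/2-1+\cos x)/x^4$, extended by $1/24$ at zero, is continuous and positive.
It is therefore at least some $c>0$ on $|x|\le|j|\pi$. Putting $x=j\theta$ and
integrating against $K_\nu$ gives
$c\,j^4m/h\le j^2/2-(1-\alpha_j)/h\to0$, which is (E1).
\end{proof}

\section{Proof for the kernel density functional}\label{appB}

\begin{proof}[Proof of Theorem~\ref{functional}]
Let $H_{kl}=L_\rho^{(s)}(\Theta_k-\Theta_l)$. Since $s$ is even,
$H_{kl}=H_{lk}$ almost surely, and
\begin{equation*}
\hat\psi_s=\frac{R_1}{n}+\frac2{n^2}\sum_{k<l}H_{kl}.
\end{equation*}
Moreover, $\E[H_{12}\mid\Theta_1]=g_n(\Theta_1)$, where the convolution
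$g_n=L_\rho^{(s)}*f$ has trigonometric moments $(ij)^s\alpha_j\varphi_j$.

For the bias, write $\mu_n=\E H_{12}=\int g_nf$. By Parseval's identity,
\eqref{sandwich}, (E1) and dominated convergence,
\begin{equation*}
\frac{\mu_n-\psi_s}{h}
=-\frac1{2\pi}\sum_j(ij)^s|\varphi_j|^2\,\frac{1-\alpha_j}{h}
\longrightarrow\frac1{4\pi}\sum_j(ij)^{s+2}|\varphi_j|^2=\frac{\psi_{s+2}}{2}.
\end{equation*}
In particular, $\mu_n$ is bounded, so $\mu_n/n=o(|R_1|/n)$ by (A4). As
$\E\hat\psi_s=R_1/n+\mu_n-\mu_n/n$, we obtain~\eqref{psibias}.

For the variance, terms with no common index are independent, and two terms with
exactly one common index have covariance $\Var g_n(\Theta_1)$. Counting the
pairs gives the usual formula \citep{Hoeffding1948},
\begin{equation}\label{hoeffding}
\Var\hat\psi_s=\frac{2(n-1)}{n^3}\big(\E H_{12}^2-\mu_n^2\big)
+\frac{4(n-1)(n-2)}{n^3}\Var g_n(\Theta_1).
\end{equation}
By~\eqref{parseval} and~\eqref{sandwich},
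$\|g_n-f^{(s)}\|\le h\|f^{(s+2)}\|/2\to0$. Since $f$ is bounded, it follows that
\begin{equation*}
\Var g_n(\Theta_1)\longrightarrow\Var f^{(s)}(\Theta_1)
=\int\big(f^{(s)}\big)^2f-\psi_s^2 .
\end{equation*}
Finally, $\Theta_1-\Theta_2$ has the circular density
$p(\theta)=(2\pi)^{-1}\sum_j|\varphi_j|^2\cos(j\theta)$, with $p(0)=\psi_0$.
By~\eqref{cosine}, $0\le\psi_0-p(\theta)\le\theta^2\|f'\|^2/2$. Condition (E2)
then yields
\begin{equation*}
\E H_{12}^2=\int\big(L_\rho^{(s)}\big)^2p=\psi_0R+o(R),
\end{equation*}
while $\mu_n^2=O(1)=o(R)$. Substituting in~\eqref{hoeffding}
gives~\eqref{psivar}.
\end{proof}

\end{document}
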